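\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Nor}{\mathcal{N}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title[Sharp limits of sampling-free uncertainty quantification]{Sharp limits of sampling-free uncertainty quantification for strongly log-concave posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Uncertainty Quantification Variational AutoEncoders (UQ-VAE) have recently been trained with a loss function that contains no sample mean, in order to approximate the posterior mean and covariance without the curse of dimensionality. In this work, we determine the worst-case accuracy that any sampling-free, that is deterministic, method can reach with $N$ evaluations of the forward map. We consider posteriors on $\R^D$ with known mode, whose negative log-density has Hessian between $I$ and $\kappa I$. If $\log N=o(D)$, the mode is an optimal estimate of the mean, constant included: the minimal error is $(1-o(1))(1-\kappa^{-1/2})\sqrt D$. If $\kappa$ is fixed and $N^{1/D}=o(\sqrt D)$, no estimate of the covariance is asymptotically better than a constant guess. For $2\le\kappa\le\exp(e^D)$ and $N\le e^{D^2}$, the minimal errors on the mean and on the covariance are $\min\{\delta,\delta^2\}$ and $\min\{1,\delta^2\}$, with $\delta=\sqrt D\,N^{-1/D}$, up to absolute constants. For fixed $\kappa$ and a fixed nontrivial accuracy, $\frac12D\log_2D+O(D)$ random bits are necessary and sufficient to make the number of evaluations polynomial. Finally, we give a nearly linear model in which the sampling-free UQ-VAE loss misses the posterior mean by order $\sqrt D$ standard deviations for nearly all the data that the model generates.
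\end{abstract}
\maketitle

\section{Introduction}
A Bayesian inverse problem combines a forward map, a prior distribution and noisy data into a posterior distribution on the parameters \cite{stuart}. In applications the posterior is usually summarized by its mean and its covariance. Both are integrals over the parameter space, and every value of the integrand costs a solution of the forward problem. The number of such solutions is therefore the natural measure of cost.

Uncertainty Quantification Variational AutoEncoders (UQ-VAE) are neural networks that map the data to estimates of these two moments. They were introduced in Ref.~\cite{goh} and refined in Ref.~\cite{tonini1}, where the loss function contains an expectation that is approximated by a sample mean. In Ref.~\cite{tonini2}, Tonini, Bui-Thanh, Regazzoni, Dede' and Quarteroni argue that this sample mean suffers from the curse of dimensionality. They replace it by $D+1$ deterministic evaluations of the forward map, where $D$ is the number of parameters. They prove that the new loss recovers, in a limit, the Maximum A Posteriori (MAP) estimate and the Laplace covariance, while their experiments mostly take the true posterior moments as the target. Sigma-point methods \cite{julier,barfoot} and losses evaluated at fixed quasi-Monte Carlo nodes avoid sampling in a similar way. This raises the question of how close to the true moments a better sampling-free loss, or any deterministic method, could come.

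Positive results are available for concentrated posteriors. Gaussian variational inference improves on the MAP estimate when $D^2$ is small compared with the sample size \cite{kr}. Deterministic Laplace expansions of arbitrary order remain valid almost up to the point where $D$ equals the sample size \cite{kk}. Outside this regime, the known obstructions concern other problems. The volume of a convex body cannot be approximated deterministically with few oracle calls \cite{elekes,bf}, and polynomially many calls do not locate its centroid within a small fraction of the least standard deviation \cite{rademacher}. Deterministic algorithms approximate the volume within a factor $(1+\epsilon)^D$ at cost $(C/\epsilon)^D$ \cite{dv,dadush}. For linear integration of functions with $r$ bounded derivatives on the cube, the minimal deterministic error is of order $\min\{1,DN^{-r/D}\}$ \cite{hnuw1,hnuw2}. For smooth strongly log-concave densities, the lower bounds known to us are stated for randomized algorithms and are at most polynomial in the dimension \cite{gll,chewi,park}.

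In this work, we answer the question, in the worst case, for smooth strongly log-concave posteriors with known mode and condition number $\kappa$. With a subexponential number of evaluations, the MAP estimate of Ref.~\cite{tonini2} cannot be improved even by a constant factor (Theorem~\ref{thm:mean}). For fixed $\kappa$, nothing can be learned about a posterior variance before about $D^{D/2}$ evaluations (Theorem~\ref{thm:cov}). We then find both minimal errors up to absolute constants, for $2\le\kappa\le\exp(e^D)$ and up to $e^{D^2}$ evaluations (Theorem~\ref{thm:all}). For fixed $\kappa$ and accuracy, we also find the number of random bits that makes the cost polynomial (Theorem~\ref{thm:bits}). On this class, the curse of dimensionality is thus caused by the removal of sampling. For methods whose evaluation points depend on the data in a contractive way, the failure also occurs for typical data (Theorem~\ref{thm:typical}).

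The paper is organized as follows: in Section~\ref{sec:bip}, we define the class of problems and of methods and collect preliminary results; in Section~\ref{sec:results}, we state and prove the error bounds; in Section~\ref{sec:concl}, we discuss their scope.

\section{Bayesian inverse problems}\label{sec:bip}
We consider the model $Y=\F(U)+E$, where $\F:\R^D\to\R^O$ and where $U\sim\Nor(\mu_{\rm pr},\Gamma_{\rm pr})$ and $E\sim\Nor(\mu_E,\Gamma_E)$ are independent. Given $Y=y$, the posterior $\pi_V$ has density proportional to $e^{-V}$, with potential
\[
V(u)=\tfrac12\|y-\mu_E-\F(u)\|^2_{\Gamma_E^{-1}}+\tfrac12\|u-\mu_{\rm pr}\|^2_{\Gamma_{\rm pr}^{-1}} .
\]
We write $\mu_V$ and $\Gamma_V$ for its mean and covariance. The MAP estimate $u_{\rm MAP}$ minimizes $V$, and the Laplace covariance is $\Gamma_{\rm Lap}=(J^T\Gamma_E^{-1}J+\Gamma_{\rm pr}^{-1})^{-1}$, where $J$ is the Jacobian of $\F$ at $u_{\rm MAP}$.

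We assume that $V$ is smooth and strongly convex and that $u_{\rm MAP}$ is known. After an affine change of variables and the subtraction of a constant, $V$ belongs for some $\kappa>1$ to
\[
\V_\kappa=\{V\in C^{1,1}(\R^D):\ V(0)=0,\ \nabla V(0)=0,\ I\preceq\nabla^2V\preceq\kappa I\}.
\]
Bounds on Hessians are understood almost everywhere. Conversely, every $V\in\V_\kappa$ comes, up to the constant $1/2$, from an inverse problem with a $C^1$ forward map. It suffices to take the prior $\Nor(0,2I)$, scalar noise $\Nor(0,1)$, the datum $y=0$ and
\begin{equation}\label{eq:realize}
\F(u)=\bigl(1+2V(u)-|u|^2/2\bigr)^{1/2}.
\end{equation}
Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

\subsection{Sampling-free methods}
With $\Gamma=GG^T$ and $G$ a Cholesky factor, the loss function of Ref.~\cite{tonini2} is
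\begin{equation}\label{eq:loss}
L_\theta(\mu,G)=2V(\mu)+\theta^2\tr\bigl(\Gamma^{-1}\Gamma_{\rm pr}+\Gamma_{\rm pr}^{-1}\Gamma\bigr)+\sum_{k=1}^D\|\F(\mu+\theta G_{:,k})-\F(\mu)\|^2_{\Gamma_E^{-1}}.
\end{equation}
Suppose that $V$ has only one stationary point and that the stationary points of $L_\theta$ converge as $\theta\to0$ to $(\hat\mu,\hat G)$, with $\hat G$ invertible. It is proved there that $\hat\mu=u_{\rm MAP}$ and $\hat\Gamma\Gamma_{\rm pr}^{-1}\hat\Gamma=\Gamma_{\rm Lap}$.

We study a much larger class of procedures. A \emph{sampling-free method with $N$ evaluations} is a deterministic algorithm that selects at most $N$ points, each depending on the previous answers, and returns estimates $\hat\mu$ and $\hat\Gamma$. Arithmetic is exact and free. The minimal worst-case errors are
\[
e^\mu_N=\inf_{\rm methods}\ \sup_{V\in\V_\kappa}|\hat\mu-\mu_V|,\qquad
e^\Gamma_N=\inf_{\rm methods}\ \sup_{V\in\V_\kappa}\|\hat\Gamma-\Gamma_V\| .
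\]
Our upper bounds use only $V$ and $\nabla V$ at the selected points. Our lower bounds allow an evaluation to reveal $V$ on an arbitrarily small neighborhood of the point, hence all its derivatives. By \eqref{eq:realize}, they also hold for evaluations of the forward map and of its derivatives. For $N\ge1$ we set
\[
\delta=\sqrt D\,N^{-1/D}.
\]

All the lower bounds follow one scheme. We fix a quadratic $V_0\in\V_\kappa$ and, for an arbitrary set $Q$ of at most $N$ points, construct $V_+,V_-\in\V_\kappa$ that coincide with $V_0$ near $Q$. If $Q$ is the set of points that a method selects on $V_0$, the method returns the same output on $V_+$ and $V_-$. Its error is then at least half the distance between their moments.

\emph{Remark.} Suppose that a loss involves $\F$ only at $K$ points $\mu+G\xi_k$, with fixed nodes $\xi_k$. This covers \eqref{eq:loss}, sigma points and Sobol' points. Minimizing it by $n$ steps of a deterministic optimizer is a sampling-free method with $N=nK$. Moreover, if $Q$ consists of the $K$ points attached to a stationary point of the loss for $V_0$, that point is also stationary for $V_\pm$. Exact minimization therefore does not escape the constructions.

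\subsection{Preliminary results}
Let $\nabla^2V\succeq I$, let $X\sim\pi_V$ and let $v$ be a unit vector. We use three standard consequences of the Bakry--\'Emery criterion \cite{bgl,ov}:
\begin{gather}
\Var f(X)\le\E|\nabla f(X)|^2,\qquad \E\, e^{s\langle v,X-\mu_V\rangle}\le e^{s^2/2},\label{eq:poincare}\\
W_2(\pi_{V'},\pi_V)^2\le\int|\nabla V'-\nabla V|^2\,d\pi_{V'}.\label{eq:transport}
\end{gather}
Here $W_2$ is the Wasserstein distance, which bounds the distance between the means. For $\xi=\langle v,X-\mu_V\rangle$, the first inequality gives $\E\xi^2\le1$, $\Var\xi^2\le4$ and $\E\xi^4\le5$.

Suppose also that $\nabla^2V\preceq\kappa I$. Integration by parts gives $\E[\xi\,\partial_vV]=1$ and $\E(\partial_vV)^2=\E\,\partial_v^2V\le\kappa$, so that $\E\xi^2\ge1/\kappa$. Comparing $V$ with a quadratic at its minimizer bounds the density. Thus
\begin{equation}\label{eq:apriori}
\kappa^{-1}I\preceq\Gamma_V\preceq I,\qquad \frac{d\pi_V}{du}\le\Bigl(\frac\kappa{2\pi}\Bigr)^{D/2}.
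\end{equation}
We also use Gaussian concentration for Lipschitz functions, and the following tail bounds for $Z\sim\Nor(0,I)$ and for $e$ uniform on the unit sphere:
\begin{gather*}
\Prob(|Z|\ge\sqrt D+t)\le e^{-t^2/2},\qquad\Prob(|Z|\le\sqrt D-t)\le e^{-t^2},\\
\Prob(|\langle Z,v\rangle|>t)\le2e^{-t^2/2},\qquad\Prob(|\langle e,v\rangle|>t/\sqrt D)\le2e^{-t^2/2}.
\end{gather*}

The next lemma is known: see Ref.~\cite{thg} for finite sets, where it serves to construct worst cases in optimization, and Ref.~\cite{alm} for arbitrary sets.

\begin{lem}\label{lem:ext}
Let $\alpha<\beta$, let $S\subset\R^D$ be nonempty, and let $f:S\to\R$ and $g:S\to\R^D$. Suppose that for all $u,u'\in S$, with $\Delta u=u-u'$ and $\Delta g=g(u)-g(u')$,
\begin{equation}\label{eq:ext}
2(\beta-\alpha)\bigl|f(u)-f(u')-\tfrac12\langle g(u)+g(u'),\Delta u\rangle\bigr|\le\langle\Delta g-\alpha\Delta u,\ \beta\Delta u-\Delta g\rangle .
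\end{equation}
Then there is $V\in C^{1,1}(\R^D)$ with $\alpha I\preceq\nabla^2V\preceq\beta I$ such that $V=f$ and $\nabla V=g$ on $S$.
\end{lem}
\begin{proof}
Subtracting $\alpha|u|^2/2$ from $f$ and $\alpha u$ from $g$ leaves the absolute value unchanged. We may thus assume that $\alpha=0$. Then \eqref{eq:ext} implies
\[
f(u)\ge f(u')+\langle g(u'),\Delta u\rangle+|\Delta g|^2/(2\beta)\qquad(u,u'\in S).
\]
By Ref.~\cite{alm}, data satisfying this inequality extend to a convex function with $\beta$-Lipschitz gradient.
\end{proof}

\begin{lem}\label{lem:cutoff}
Let $A\subset\R^D$ be closed and nonempty, $r>0$ and $B=\{u:\dist(u,A)\ge r\}$. There is a $C^{1,1}$ function $\chi:\R^D\to[0,1]$, equal to $0$ on $A$ and to $1$ on $B$, with $|\nabla\chi|\le7/r$ and $\|\nabla^2\chi\|\le90/r^2$.
\end{lem}
\begin{proof}
Take $f=0$ on $A$, $f=1$ on $B$, $g=0$ and $\beta=-\alpha=4/r^2$. Then \eqref{eq:ext} holds on $A\cup B$; let $F$ be the extension. Every point lies within distance $r$ of a point where $\nabla F=0$, so $|\nabla F|\le4/r$. The function $\chi=\sin^2(\pi F/2)$ satisfies $|\nabla\chi|\le2\pi/r$ and $\|\nabla^2\chi\|\le(8\pi^2+2\pi)/r^2$.
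\end{proof}

\section{Error bounds}\label{sec:results}
We treat the mean in Section~\ref{sec:mean}, the covariance in Section~\ref{sec:cov}, exponentially large numbers of evaluations in Section~\ref{sec:all} and randomized methods in Section~\ref{sec:bits}. In Section~\ref{sec:typical}, we present a test case in which the data are drawn from the model.

\subsection{Posterior mean}\label{sec:mean}

\begin{thm}\label{thm:mean}
Let $\kappa>1$. Every $V\in\V_\kappa$ satisfies
\begin{equation}\label{eq:mapgap}
|\mu_V-u_{\rm MAP}|\le(1-\kappa^{-1/2})\sqrt D ,
\end{equation}
and for every $N\ge1$
\begin{equation}\label{eq:meanlower}
e^\mu_N\ge(1-\kappa^{-1/2})\Bigl(\sqrt D-27\kappa^{1/4}\sqrt{\log(2\kappa DN)}\Bigr).
\end{equation}
In particular, if $D\to\infty$ and $\log N=o(D)$, then $e^\mu_N=(1-o(1))(1-\kappa^{-1/2})\sqrt D$, uniformly in $\kappa>1$.
\end{thm}
\begin{proof}
\emph{Upper bound.} The function $V-|u|^2/2$ is convex, and its gradient is $(\kappa-1)$-Lipschitz and vanishes at $0$. Co-coercivity gives $\langle\nabla V(u)-u,\kappa u-\nabla V(u)\rangle\ge0$. We integrate against $\pi_V$ and use $\E\langle X,\nabla V\rangle=D$:
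\[
\kappa|\mu_V|^2+\kappa\tr\Gamma_V+\E|\nabla V|^2\le(1+\kappa)D .
\]
Since $\E\nabla V=0$, we also have $D=\E\langle X-\mu_V,\nabla V\rangle$. Hence $2\sqrt\kappa D\le\kappa\tr\Gamma_V+\E|\nabla V|^2$. It follows that $\kappa|\mu_V|^2\le(\sqrt\kappa-1)^2D$, which is \eqref{eq:mapgap}.

\emph{Lower bound.} We glue a centered Gaussian potential, given near the evaluation points, to a translated one, given on a set that carries almost all the mass of the translated Gaussian. Let
\[
\lambda=\sqrt\kappa,\quad a=\lambda-1,\quad\tau=\sqrt{2\log(486\kappa^4D^2N)},\quad\sigma=(1+\sqrt\lambda)\tau,\quad\ell=\sqrt D-3\sigma .
\]
Since $\tau^2\le18\log(2\kappa DN)$, we have $3\sigma+1\le27\kappa^{1/4}\sqrt{\log(2\kappa DN)}$. We may therefore assume that $\ell>0$.

Let $V_0(u)=\lambda|u|^2/2$, let $Q$ have at most $N$ points and put $Q_0=Q\cup\{0\}$. Since $2Ne^{-\tau^2/2}<1$, there is a unit vector $e$ with $|\langle e,q\rangle|\le\tau|q|/\sqrt D$ for all $q\in Q_0$. Fix a sign and set
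\[
m=\pm\frac a\lambda\,\ell\,e,\qquad V_1(u)=\frac\lambda2|u-m|^2 .
\]
Let $B$ be the compact set of the points $m+z$ such that $\tilde z=\sqrt\lambda z$ satisfies
\[
\bigl||\tilde z|-\sqrt D\bigr|\le\tau,\qquad|\langle\tilde z,e\rangle|\le\tau,\qquad|\langle\tilde z,q\rangle|\le\tau|q|\quad(q\in Q_0).
\]
The tail bounds give $\pi_{V_1}(B^c)\le6Ne^{-\tau^2/2}=(3\kappa\sqrt D)^{-4}$.

We check \eqref{eq:ext}, with $\alpha=1$ and $\beta=\kappa$, for the value and gradient of $V_1$ at $u=m+z\in B$ and those of $V_0$ at $u'=q\in Q_0$. Here $\Delta u=m+z-q$ and $\Delta g=\lambda(z-q)$. The expression inside the absolute value equals $-\frac\lambda2\langle z+q,m\rangle$. After division by $\lambda$, \eqref{eq:ext} reads
\[
a(\lambda+1)|\langle z+q,m\rangle|\le a^2|z-q|^2+a^2\langle z-q,m\rangle-\lambda|m|^2 .
\]
Note that $a(\lambda+1)+a^2=2a\lambda$. Multiplying by $\lambda/a^2$ and writing $\tilde q=\sqrt\lambda q$, we see that the inequality holds strictly whenever
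\[
\Theta:=|\tilde z-\tilde q|^2-\ell^2-2\sqrt\lambda\,\ell\,\bigl(|\langle\tilde z,e\rangle|+|\langle\tilde q,e\rangle|\bigr)>0 .
\]
By the definition of $B$, the choice of $e$ and $\ell\le\sqrt D$,
\begin{align*}
\Theta&\ge(\sqrt D-\tau)^2-2\tau|\tilde q|+|\tilde q|^2-\ell^2-2\sqrt\lambda\,\tau(\sqrt D+|\tilde q|)\\
&\ge D-2\sigma\sqrt D-\sigma^2-\ell^2=4\sigma\sqrt D-10\sigma^2>0 .
\end{align*}
By compactness, \eqref{eq:ext} still holds strictly for $u\in B$ and $u'$ in a small neighborhood $A$ of $Q_0$. The strict inequality is impossible for $u=u'$, so $A\cap B=\emptyset$. For two points of $A$, or two points of $B$, the left side of \eqref{eq:ext} vanishes and the right side is nonnegative. Lemma~\ref{lem:ext} therefore gives $V\in\V_\kappa$ with $V=V_0$ on $A$ and $\nabla V=\nabla V_1$ on $B$.

We have $\|\nabla^2V-\lambda I\|\le\lambda a$ and $\nabla V(0)=0$. Hence, at any point $u=m+z$,
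\[
|\nabla V-\nabla V_1|\le\lambda a|u|+\lambda|m|\le\lambda a(|z|+\sqrt D).
\]
The right side has norm at most $3\lambda a\sqrt D$ in $L^4(\pi_{V_1})$. By \eqref{eq:transport} and the Cauchy--Schwarz inequality,
\[
|\mu_V-m|\le W_2(\pi_{V_1},\pi_V)\le3\lambda a\sqrt D\;\pi_{V_1}(B^c)^{1/4}\le a/\lambda .
\]
The two signs give potentials $V_\pm$ whose means are at least $2(a/\lambda)(\ell-1)$ apart. Since $a/\lambda=1-\kappa^{-1/2}$, this proves \eqref{eq:meanlower}.

For any $\kappa_0$, the last statement follows on $(1,\kappa_0]$ from \eqref{eq:mapgap} and \eqref{eq:meanlower}. For $\kappa>\kappa_0$, the inclusion $\V_{\kappa_0}\subset\V_\kappa$ gives $e_N^\mu\ge(1-o(1))(1-\kappa_0^{-1/2})\sqrt D$. We conclude by letting $\kappa_0\to\infty$.
\end{proof}

\emph{Remark.} The mean obtained from the loss \eqref{eq:loss} as $\theta\to0$ is thus asymptotically minimax on $\V_\kappa$. Higher derivatives, more nodes and adaptive nodes give no gain while $\log N=o(D)$. The optimal error is nevertheless large, since every posterior standard deviation is at most $1$.

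\emph{Remark.} The hard posteriors are within $W_2$ distance $1$ of the Gaussians $\Nor(m,\lambda^{-1}I)$. A more expressive variational family would not remove the error.

\subsection{Posterior covariance}\label{sec:cov}
The next lemma hides a one-dimensional perturbation from any given set of points. The volume comparison in its proof goes back to Refs.~\cite{elekes,bf} and is used with smooth cutoffs in Refs.~\cite{hnuw1,hnuw2}.

\begin{lem}\label{lem:hide}
Let $Q$ have at most $N$ points. Set $\lambda=(1+\kappa)/2$, $V_0=\lambda|u|^2/2$ and $r=10^{-4}\delta/\sqrt\kappa$. Let $h\in C^2(\R)$ satisfy
\begin{equation}\label{eq:hcond}
\|h''\|_\infty+14\|h'\|_\infty/r+90\|h\|_\infty/r^2\le(\kappa-1)/2 .
\end{equation}
Let $m_h$ and $\sigma_h^2$ be the mean and the variance of the density on $\R$ proportional to $e^{-\lambda x^2/2-h(x)}$. Then there is $V\in\V_\kappa$, equal to $V_0$ near $Q$, such that
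\[
|(\mu_V)_1-m_h|\le32^{-D}\|h\|_\infty,\qquad|(\Gamma_V)_{11}-\sigma_h^2|\le2\cdot32^{-D}\|h\|_\infty .
\]
\end{lem}
\begin{proof}
Let $A$ be the union of the closed balls of radius $r$ centered at $Q\cup\{0\}$, and let $\chi$ be given by Lemma~\ref{lem:cutoff}. Define
\[
V=V_0+\chi(u)h(u_1),\qquad V'=V_0+h(u_1).
\]
By \eqref{eq:hcond}, both Hessians lie between $I$ and $\kappa I$, and so do those of $V_t=(1-t)V+tV'$ for $t\in[0,1]$. Also $V=V_0$ on $A$, so $V\in\V_\kappa$.

The function $f=V'-V$ is bounded by $\|h\|_\infty$ and vanishes outside $N+1$ balls of radius $2r$. The unit ball has volume at most $(2\pi e/D)^{D/2}$. By \eqref{eq:apriori}, the $\pi_{V_t}$-measure of these balls is at most
\[
2N\bigl(2r\sqrt{e\kappa/D}\bigr)^D\le2^{-10D}.
\]
Thus $\Var_tf\le32^{-2D}\|h\|_\infty^2$, where the index $t$ refers to $\pi_{V_t}$. With $\xi=X_1-\E_tX_1$, we have
\[
\frac d{dt}\E_tX_1=-\Cov_t(\xi,f),\qquad\frac d{dt}\Var_tX_1=-\Cov_t(\xi^2,f).
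\]
Since $\Var_t\xi\le1$ and $\Var_t\xi^2\le4$, the claim follows by integration over $t\in[0,1]$.
\end{proof}

\begin{thm}\label{thm:cov}
Let $\kappa>1$. The constant estimate $\hat\Gamma=\frac12(1+\kappa^{-1})I$ has error at most $\frac12(1-\kappa^{-1})$ on $\V_\kappa$. For every $0<\epsilon<\frac12(1-\kappa^{-1})$, there is $\delta_0=\delta_0(\kappa,\epsilon)$ such that $e^\Gamma_N>\epsilon$ whenever $1\le N\le(\sqrt D/\delta_0)^D$. This holds even if only the variance of the first coordinate is requested.
\end{thm}
\begin{proof}
The first claim follows from \eqref{eq:apriori}. For the second, take $\lambda=(1+\kappa)/2$, $0<\eta<(\kappa-1)/2$, $T>0$ and
\[
h_\pm(x)=\pm\eta T^2\bigl(1-\cos(x/T)\bigr).
\]
As $T\to\infty$, dominated convergence gives $\sigma^2_{h_\pm}\to1/(\lambda\pm\eta)$. As $\eta\to(\kappa-1)/2$, these limits tend to $1/\kappa$ and $1$. We can thus fix $\eta$ and $T$ with $\sigma^2_{h_-}-\sigma^2_{h_+}>2\epsilon$.

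Since $\|h_\pm''\|_\infty=\eta$, condition \eqref{eq:hcond} holds when $\delta$ is large. Since $D\ge\delta^2$, the errors in Lemma~\ref{lem:hide} tend to zero as $\delta\to\infty$. For $\delta\ge\delta_0$, the lemma therefore gives potentials $V_\pm$ whose first variances differ by more than $2\epsilon$.
\end{proof}

\emph{Remark.} The theorem applies in particular to $\Gamma_{\rm Lap}$. It also applies to a tensor grid with $o(\sqrt D)$ points in each coordinate.

\subsection{Arbitrary number of evaluations}\label{sec:all}
Evaluating $V$ on a grid gives an upper bound that deteriorates with $\kappa$. To remove this dependence, we approximate the sublevel sets of $V$ in coordinates adapted to their shape. A \emph{separation oracle} for a convex body either confirms that a point belongs to the body or returns a separating hyperplane.

The exponent $D/2$ in the next lemma is that of the known existence results for approximating polytopes \cite{dudley,nnr}. We need a deterministic construction from the oracle. We obtain it by combining Dudley's projection of a net \cite{dudley} with the use of M-ellipsoids in deterministic algorithms \cite{dv,dadush}. We rely on two classical facts about a convex body $P$ with centroid at the origin and polar body $P^\circ$:
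\begin{itemize}
\item every half-space whose boundary passes through the origin contains at least a fraction $1/e$ of the volume of $P$ \cite{grunbaum};
\item after a linear change of variables, $P$ and $P^\circ$ can each be covered by $C^D$ unit balls \cite{mp,agm}. This is called an M-position.
\end{itemize}

\begin{lem}\label{lem:body}
Let $K\subset\R^D$ be a convex body, given by a separation oracle, that lies between two known concentric balls of radii $r\le R$. Let $0<\epsilon\le1/4$. With at most
\[
C^D\bigl(\log(R/r)+\epsilon^{-D/2}\log(1/\epsilon)\bigr)
\]
oracle calls, a deterministic algorithm finds a point $p_0\in K$ and a polytope $P$ such that $p_0+(1-\epsilon)(K-p_0)\subset P\subset K$.
\end{lem}
\begin{proof}
\emph{Step 1.} Suppose first that we know a convex body $P_0$, with centroid at the origin, such that $P_0\subset K\subset3P_0$. Put $P_0$ in M-position. The set $3P_0+P_0^\circ$ is covered by $C^D$ balls of radius $4$, so it has a $\sqrt\epsilon$-net $\mathcal Z$ with at most $(C/\sqrt\epsilon)^D$ points. Being convex and containing the origin, it also lies in the ball of radius $C^D$.

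For each $z\in\mathcal Z$, we find $x_z\in K$ with
\begin{equation}\label{eq:proj}
|z-x_z|^2\le\min_{x\in K}|z-x|^2+\epsilon
\end{equation}
by the center of gravity method. Starting from $3P_0$, we cut the current set through its centroid. We use the hyperplane of the oracle if the centroid is outside $K$, and the gradient of $|z-\cdot|^2$ otherwise. Each cut multiplies the volume by at most $1-1/e$. Let $x^*$ be the minimizer and $0<\zeta<1$. After $CD\log(3/\zeta)$ cuts, some point of $x^*+\zeta(K-x^*)$ has been removed, necessarily by a cut of the second kind. The corresponding centroid lies in $K$ and is optimal up to $\zeta C^D$. Hence $CD(D+\log(1/\epsilon))$ calls suffice for \eqref{eq:proj}.

Let $P=\conv\{x_z:z\in\mathcal Z\}\subset K$. Take $p$ with $\max_K\langle p,\cdot\rangle=1$, the maximum being attained at $x$. Then $p\in P_0^\circ$, so $|z-x-p|\le\sqrt\epsilon$ for some $z\in\mathcal Z$. With $d=x-x_z$, inequality \eqref{eq:proj} gives $2\langle z-x,d\rangle+|d|^2\le\epsilon$. Therefore
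\[
2\langle p,d\rangle\le\epsilon+2\sqrt\epsilon\,|d|-|d|^2\le2\epsilon ,
\]
that is, $\langle p,x_z\rangle\ge1-\epsilon$. As $p$ is arbitrary, $(1-\epsilon)K\subset P$. This step uses at most $C^D\epsilon^{-D/2}\log(1/\epsilon)$ calls.

\emph{Step 2.} In general, we start with $P_0$ equal to the inner ball and repeat the following. We move the origin to the centroid of $P_0$ and apply Step 1, with accuracy $1/4$, to $K'=K\cap3P_0$. This gives a polytope $P$.

If $P\subset2P_0$, then $K'\subset\frac83P_0$. By convexity $K=K'$, and we finish by applying Step 1 with accuracy $\epsilon$.

Otherwise there are $w\in P$ and $p\in P_0^\circ$ with $\langle p,w\rangle>2$. The set
\[
\tfrac12w+\tfrac12\bigl(P_0\cap\{\langle p,\cdot\rangle\ge0\}\bigr)
\]
is contained in $\conv(P_0\cup P)$, is disjoint from $P_0$, and has volume at least $2^{-D}e^{-1}\vol P_0$. We replace $P_0$ by $\conv(P_0\cup P)\subset K$. The volume of $P_0$ can grow by a total factor of at most $(R/r)^D$. Hence there are at most $C^D(1+\log(R/r))$ repetitions, each with $C^D$ calls.
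\end{proof}

\begin{thm}\label{thm:all}
For all $D,N\ge1$ and $\kappa>1$,
\begin{equation}\label{eq:lower}
e^\mu_N\ge c\min\{1,\kappa-1\}\min\{\delta,\delta^2\},\qquad e^\Gamma_N\ge c\min\{1,\kappa-1\}\min\{1,\delta^2\}.
\end{equation}
If moreover $\kappa\le\exp(e^D)$ and $N\le e^{D^2}$, then
\begin{equation}\label{eq:upper}
e^\mu_N\le C\min\{\delta,\delta^2\},\qquad e^\Gamma_N\le C\min\{1,\delta^2\}.
\end{equation}
\end{thm}
\begin{proof}
\emph{Lower bounds.} Since $\V_2\subset\V_\kappa$ for $\kappa\ge2$, we may assume that $\kappa\le2$. We apply Lemma~\ref{lem:hide}, in which now $1\le\lambda\le3/2$ and $c\delta\le r\le\sqrt D$. Below, $X$ has density proportional to $e^{-W}$, where $W(x)=\lambda x^2/2+h(x)$.

For the mean, let
\[
L=\max\{1,r\},\qquad\eta=(\kappa-1)r^2/210,\qquad h(x)=\pm\eta\sin(x/L).
\]
Then \eqref{eq:hcond} holds. From $\E W'(X)=0$ we get $\lambda m_h=\mp(\eta/L)\,\E\cos(X/L)$. In particular $|m_h|\le L/210$, and
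\[
\E\cos(X/L)\ge1-\frac{1+m_h^2}{2L^2}\ge0.49 .
\]
The two values of $m_h$ thus have opposite signs and modulus at least $\eta/(4L)$. As $L\le\sqrt D$, the error in Lemma~\ref{lem:hide} is at most $32^{-D}\eta\le\eta/(8L)$. Hence $e_N^\mu\ge\eta/(8L)$, which is the first bound in \eqref{eq:lower}.

For the covariance, let
\[
\eta=(\kappa-1)\min\{1,r\}^2/210,\qquad h(x)=\pm\eta\cos x .
\]
Again \eqref{eq:hcond} holds, and $m_h=0$ by symmetry. From $\E[XW'(X)]=1$ we get $\lambda\sigma_h^2=1\pm\eta\,\E[X\sin X]$. Moreover $\E X^4\le\E[X^3W'(X)]=3\sigma_h^2$, so that
\[
\E[X\sin X]\ge\sigma_h^2-\E X^4/6\ge\sigma_h^2/2\ge1/4 .
\]
The two values of $\sigma_h^2$ differ by at least $\eta/3$, and each error in Lemma~\ref{lem:hide} is at most $\eta/16$. Hence $e_N^\Gamma\ge\eta/10$.

\emph{Upper bounds.} Fix $\epsilon\in[e^{-2D},1/4]$. Let $t_j=j\epsilon$, $J=\lceil10D/\epsilon\rceil$ and $K_j=\{V\le t_j\}$ for $1\le j\le J$. The body $K_j$ lies between the centered balls of radii $\sqrt{2t_j/\kappa}$ and $\sqrt{2t_j}$. Its diameter is therefore at most $2\sqrt{22D}\le10D$. The value and the gradient of $V$ provide a separation oracle for it. Lemma~\ref{lem:body} gives points $p_j\in K_j$ and polytopes $P_j$ with
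\[
p_j+(1-\epsilon)(K_j-p_j)\subset P_j\subset K_j .
\]
We have $J\le C^D$, $\log(1/\epsilon)\le2D$ and $\log\kappa\le e^D$. The total number of evaluations is thus at most $(C_1/\epsilon)^{D/2}$, for an absolute constant $C_1\ge1$.

With $\omega_j=e^{-t_j}-e^{-t_{j+1}}$, define
\[
\rho=e^{-V},\qquad\rho_1=\sum_{j=1}^J\omega_j1_{K_j},\qquad\rho_2=\sum_{j=1}^J\omega_j1_{P_j}.
\]
Then $\rho_2\le\rho_1\le\rho$. The method returns the mean $\hat\mu$ and the covariance $\hat\Gamma$ of the probability measure $\hat\pi$ proportional to $\rho_2$.

Fix a unit vector $v$, and let $\xi(u)=\langle v,u-\mu_V\rangle$, $w=1+\xi^2$ and $Z=\int\rho$. Under $\pi_V$ we have $\E w\le2$ and $\E w^2\le8$. Convexity gives $V(u)/2\ge V(u/2)$, so that $\E e^{V/2}\le2^D$. Summing the weights $\omega_j$ shows that
\[
\rho-\rho_1\le\epsilon\rho+\min\{\rho,e^{-10D}\}\le\bigl(\epsilon+e^{-5D/2}e^{V/4}\bigr)\rho .
\]
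By the Cauchy--Schwarz inequality and $e^{-5D/2}2^{D/2}\le e^{-2D}\le\epsilon$,
\begin{equation}\label{eq:rho1}
\int(\rho-\rho_1)\le2\epsilon Z,\qquad\int w\,(\rho-\rho_1)\le5\epsilon Z .
\end{equation}
For $u\in K_j$, the convexity of $w$ and $|\nabla w|\le w$ give $w(u-\epsilon(u-p_j))\ge(1-10\epsilon D)\,w(u)$. A change of variables then yields
\[
\int_{P_j}w\ge(1-\epsilon)^D\int_{K_j}w\bigl(u-\epsilon(u-p_j)\bigr)\,du\ge(1-11\epsilon D)\int_{K_j}w .
\]
Summing over $j$ and using \eqref{eq:rho1}, we obtain
\begin{equation}\label{eq:rho2}
\frac1Z\int w\,(\rho-\rho_2)\le5\epsilon+22\epsilon D\le\Delta,\qquad\Delta:=27\epsilon D .
\end{equation}

Suppose that $\Delta\le1/2$. Then $\int\rho_2\ge Z/2$, and \eqref{eq:rho2} gives $|\E_{\hat\pi}\xi|\le\Delta$ and $|\E_{\hat\pi}\xi^2-\E\xi^2|\le2\Delta$. As $v$ is arbitrary,
\[
|\hat\mu-\mu_V|\le\Delta,\qquad\|\hat\Gamma-\Gamma_V\|\le3\Delta .
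\]

Suppose that $\Delta>1/2$. By \eqref{eq:rho1}, $\int\rho_2\ge(1-\epsilon)^D\int\rho_1\ge e^{-2\epsilon D}Z/2$. Hence $d\hat\pi/d\pi_V\le2e^{2\epsilon D}$. Jensen's inequality and \eqref{eq:poincare} give
\[
s\,\E_{\hat\pi}\xi\le\log2+2\epsilon D+s^2/2\qquad(s>0),
\]
so that $|\hat\mu-\mu_V|\le C\sqrt\Delta$. In this case we replace $\hat\Gamma$ by the constant estimate of Theorem~\ref{thm:cov}, whose error is at most $1/2$.

Finally, take $\epsilon=C_1N^{-2/D}$, which is at least $e^{-2D}$ because $N\le e^{D^2}$. If $\epsilon\le1/4$, the method uses at most $N$ evaluations and $\Delta=27C_1\delta^2$, so \eqref{eq:upper} holds. If $\epsilon>1/4$, then $\delta\ge c\sqrt D$, and \eqref{eq:upper} holds for the MAP estimate and the constant estimate.
\end{proof}

\emph{Remark.} For $\kappa\ge2$, the bounds match. In large dimension and for a fixed small accuracy $\epsilon$, the number of evaluations needed for either moment lies between $(cD/\epsilon)^{D/2}$ and $(CD/\epsilon)^{D/2}$. Up to a factor $C^D$, a sampling-free method finds the condition number $2$ as hard as the condition number $\exp(e^D)$.

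\subsection{Random bits}\label{sec:bits}
We now allow the method to read $b$ fair random bits before it starts. We say that it has accuracy $\epsilon$ if, for each $V\in\V_\kappa$, its error is at most $\epsilon$ with probability at least $2/3$. The reduction of the number of bits in the proof below is Newman's argument \cite{newman}. For the analogous question in linear integration, see Ref.~\cite{hnp}.

\begin{thm}\label{thm:bits}
Fix $\kappa>1$ and $0<\epsilon<\frac12(1-\kappa^{-1})$. There is $C=C(\kappa,\epsilon)$ with the following properties.
\begin{enumerate}
\item[(i)] A method with $b$ random bits and $N\ge1$ evaluations that has accuracy $\epsilon$ for the mean, or for the covariance, satisfies $b+\log_2N\ge\frac12D\log_2D-CD$.
\item[(ii)] There is a method with at most $\frac12D\log_2D+CD$ random bits and polynomially many gradient evaluations that has accuracy $\epsilon$ for both.
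\end{enumerate}
\end{thm}
\begin{proof}
In this proof, constants may depend on $\kappa$ and $\epsilon$.

(i) Let $Q$ be the union, over the $2^b$ values of the bits, of the points selected on the potential $V_0$ used in the proof of \eqref{eq:lower} (for the mean) or of Theorem~\ref{thm:cov} (for the covariance). Suppose that $\sqrt D\,(2^bN)^{-1/D}$ exceeds a large constant. Those proofs then give $V_\pm$, equal to $V_0$ near $Q$, whose means, or covariances, are more than $2\epsilon$ apart. The output has the same distribution on $V_+$ and $V_-$, so it cannot be accurate with probability $2/3$ on both. Hence $2^bN\ge(c\sqrt D)^D$.

(ii) Consider the Langevin chain
\[
X_0=0,\qquad X_{k+1}=X_k-h\nabla V(X_k)+\sqrt{2h}\,Z_k,
\]
with independent $Z_k\sim\Nor(0,I)$ and $h\le1/\kappa$. By Theorem~1 of Ref.~\cite{dk}, and since $\E_{\pi_V}|X|^2\le D$, the law of $X_k$ is within $W_2$ distance $(1-h)^k\sqrt D+1.65\,\kappa\sqrt{hD}$ of $\pi_V$.

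Let $\zeta>0$ be a small constant. We choose $1/h$ and $k$ polynomial in $D$ so that this distance is at most $\zeta$. We run $n=\lceil CD^2\rceil$ independent chains and return the empirical mean and covariance of their endpoints. Couple the endpoints optimally with $n$ independent samples of $\pi_V$. With probability at least $0.99$, the root mean square displacement is at most $10\zeta$. A displacement of root mean square size $s$ changes the empirical mean, and the empirical standard deviation in each direction, by at most $s$. For the exact samples, Chebyshev's inequality and $\E\xi^4\le5$ bound both errors by $\zeta$ with probability at least $0.99$. Both errors of the method are thus $O(\zeta)$ with probability at least $0.98$.

Next, we make the method depend on $V$ through finitely many possibilities. The map $u\mapsto u-h\nabla V(u)$ fixes $0$ and is $(1-h)$-Lipschitz. Hence $\E|X_k|^2\le2D$, and $X_k$ is a $\sqrt2$-Lipschitz function of $(Z_0,\dots,Z_{k-1})$. By concentration and a union bound, for $R=C\sqrt D$ all the iterates of all the chains have norm at most $R-2\zeta$ with probability at least $0.99$.

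Take a $(\zeta/\kappa)$-net of the ball of radius $R$ and a $\zeta$-net of the ball of radius $\kappa R$. Each has at most $(C\sqrt D)^D$ points. Define $g_V(u)$ by rounding $u$ to the first net, evaluating $\nabla V$ there, and rounding the result to the second net. Then $|g_V-\nabla V|\le2\zeta$ on the ball of radius $R$. On the above event, the contraction property shows that the chains driven by $g_V$ stay within $2\zeta$ of the original ones. For small $\zeta$, the method driven by $g_V$ therefore has both errors at most $\epsilon/3$ with probability at least $0.9$. Its output depends only on $g_V$ and on the array $\omega$ of the Gaussian increments.

The number $M$ of distinct maps $g_V$ satisfies $\log M\le(C\sqrt D)^D$. Choose one potential for each map. Any other potential with the same map has moments within $2\epsilon/3$ of those of the chosen one, because the two events of success intersect. Let $S>10\log M$ be a power of two, and draw $S$ independent copies of $\omega$. By Hoeffding's inequality, the probability that fewer than $2S/3$ of them succeed for a given chosen potential is at most $e^{-S/10}<1/M$. Hence there is a list of $S$ arrays of which at least two thirds succeed for each chosen potential. The final method picks an array from this list, using $\log_2S\le\frac12D\log_2D+CD$ bits.
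\end{proof}

\emph{Remark.} The necessary randomness is about that of a single Gaussian vector stored with $\frac12\log_2D$ bits in each coordinate. A random sign in each coordinate is not enough.

\subsection{Test case with data generated by the model}\label{sec:typical}
The previous bounds choose the forward map for a fixed datum, whereas a UQ-VAE is trained and tested on data drawn from the model. We now show that a single forward map can defeat it on nearly all such data. Let $O=D$, and let $U$ and $E$ be independent with distribution $\Nor(0,I)$. For the identity forward map, the posterior is $\Nor(y/2,I/2)$. In the next theorem, $q_1(y),\dots,q_N(y)$ stand for the points that a method evaluates in this linear model.

\begin{thm}\label{thm:typical}
There are absolute constants $c,C>0$ with the following property. Let $N\le e^{cD}$, and let $q_1,\dots,q_N:\R^D\to\R^D$ be $\frac12$-Lipschitz. There are a vector $s$ with $|s|\ge c\sqrt D$ and a $C^{1,1}$ map $\F$ with $\|J_\F-I\|\le1/10$ such that, with probability at least $1-Ce^{-cD}$ over $Y=\F(U)+E$:
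\begin{enumerate}
\item[(i)] $\F$ is the identity in a neighborhood of every $q_k(Y)$;
\item[(ii)] the Hessian of the potential lies between $\frac32I$ and $\frac52I$;
\item[(iii)] the posterior is within $W_2$ distance $Ce^{-cD}$ of $\Nor((Y-s)/2,I/2)$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $Z=U+E\sim\Nor(0,2I)$ and $p_k=\E q_k(Z)$. Define
\[
A=\{|u|\ge3\sqrt D\}\cup\bigcup_{k=1}^N\{|u-p_k|\le0.8\sqrt D\},
\]
and take $B$ and $\chi$ from Lemma~\ref{lem:cutoff} with $r=0.1\sqrt D$. Fix $s$ with $|s|=c_1\sqrt D$, where $c_1\le0.05$ is a small absolute constant, and set
\[
\F(u)=u+\chi(u)\,s .
\]
Then $\|J_\F-I\|\le70c_1\le1/10$.

The Gaussian measure of a ball is largest when the ball is centered. The tail bounds therefore give $\Prob(U\notin B)\le Ne^{-D/100}+e^{-D}$. On the event $U\in B$, we have $Y=Z+s$.

The Gaussian Poincar\'e inequality, applied to each coordinate, gives $\E|q_k(Z)-p_k|^2\le D/2$. By concentration, $|q_k(Z)-p_k|\le0.75\sqrt D$ for all $k$, except with probability $Ne^{-0.0016D}$. When this holds and $U\in B$, we get $|q_k(Y)-p_k|<0.8\sqrt D$, which proves (i). Also $|Y|\le2\sqrt D$, except with exponentially small probability.

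For $|y|\le2\sqrt D$, the potential is
\[
V_y(u)=\tfrac12|u|^2+\tfrac12|y-u|^2+\chi(u)\langle s,u-y\rangle+\tfrac12\chi(u)^2|s|^2 .
\]
On the support of $\chi$ we have $|u-y|\le5\sqrt D$, while $|\nabla\chi|\le C/\sqrt D$ and $\|\nabla^2\chi\|\le C/D$. The last two terms thus have Hessian of norm at most $Cc_1$. This proves (ii) for small $c_1$.

Let $V_y'(u)=\frac12|u|^2+\frac12|y-s-u|^2$, which is the potential of $\Nor((y-s)/2,I/2)$. Then
\[
\nabla V_y-\nabla V'_y=(\chi-1)s+\bigl(\langle s,u-y\rangle+\chi|s|^2\bigr)\nabla\chi .
\]
This vanishes on $B$ and, for small $c_1$, has norm at most $\sqrt D$ everywhere. By \eqref{eq:transport},
\[
W_2(\pi_{V_y},\pi_{V'_y})^2\le D\,\pi_{V_y}(B^c).
\]
Finally, $\E\,\pi_{V_Y}(B^c)=\Prob(U\notin B)$ is exponentially small, so (iii) follows from Markov's inequality.
\end{proof}

\emph{Remark.} In the linear model, the minimizer of \eqref{eq:loss} is $\mu=y/2$, $G=2^{-1/4}I$. Its evaluation points $y/2$ and $y/2+\theta G_{:,k}$ are $\frac12$-Lipschitz in $y$. For the map $\F$ of the theorem, (i) shows that this pair is still a local minimizer of the loss. By (ii), $Y/2$ is the only stationary point of the potential, and $\Gamma_{\rm Lap}=I/2$. The estimate $\Nor(Y/2,I/2)$ is therefore exactly the MAP and Laplace pair targeted in Ref.~\cite{tonini2}. By (iii), it misses the posterior mean by order $\sqrt D$ standard deviations in the direction of $s$. By a union bound, this happens simultaneously for all the points of a data set of subexponential size.

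\emph{Remark.} The theorem also covers the variational loss $K^{-1}\sum_kV(\mu+G\xi_k)-\log\det G$ with $K\le e^{cD}$ fixed nodes. In the linear model, its minimizing $\mu$ is $y/2$ plus a constant, and its minimizing $G$ does not depend on $y$.

\section{Conclusions}\label{sec:concl}
We studied the worst-case accuracy of sampling-free methods for smooth strongly log-concave posteriors with known mode. For the mean, the estimate targeted by the UQ-VAE loss of Ref.~\cite{tonini2} is asymptotically optimal among all methods with subexponentially many evaluations, although its error is of order $\sqrt D$. For fixed $\kappa$, a small constant error on either moment costs $D^{D/2}$ deterministic evaluations, up to exponential factors. With $\frac12D\log_2D+O(D)$ random bits, the cost becomes polynomial. A loss function that is to recover the posterior moments throughout this class must therefore contain random draws.

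These results have limitations. The lower bounds range over a class of forward maps that are accessed through evaluations. They do not show that a particular model, such as the Poisson or the cardiocirculatory problem of Ref.~\cite{tonini2}, is hard, and they leave room for accurate deterministic approximations of concentrated posteriors \cite{kr,kk}. The constants are not optimized, so the statements are informative only in high dimension. The upper bounds count evaluations and ignore arithmetic, and the list of random seeds in Theorem~\ref{thm:bits} is not explicit. Finally, we determined the exact constant of the error on the mean only for $\log N=o(D)$. Its value for $N=e^{\gamma D}$, as a function of $\gamma$ and $\kappa$, remains open.

\end{document}
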